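# Exact least trimmed squares in monotone one-parameter regression needs only $n^{1+\varepsilon}$ subsamples

Claude

*Autonomous unpublished manuscript*

**Abstract:** The least trimmed squares estimate can be found by fitting least squares to every set of $h$ observations that has the smallest absolute residuals for some parameter value. We consider nonlinear models with one parameter and no intercept, in which the regression functions and their successive differences are nondecreasing in the parameter. For every such model, all data and every $\varepsilon>0$, there are only $O(n^{1+\varepsilon})$ such sets. The reason is that every level of an arrangement of $n$ curves with monotone differences (approaching pseudolines) has complexity $O(n^{1+\varepsilon})$. This bound was recently obtained for straight lines, and it is false for general pseudolines. We also construct models of this kind with $n^{1+2^{-O(\log^*n)}}$ such sets, so the excess in the exponent tends to zero extremely slowly.

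**Keywords:** Dual plot; Entropy; $k$-set; Least trimmed squares estimator; Nonlinear regression; Pseudoline

## 1. Introduction

Consider observations from the regression model

$$y_i=g(\beta,x_i)+e_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\beta$ ranges over an interval and $g$ is known and continuous in $\beta$. Put $r_i(\beta)=y_i-g(\beta,x_i)$. The least trimmed squares (LTS) estimate of Rousseeuw (1985) minimizes the sum of the $h$ smallest values of $r_i(\beta)^2$. We call a set of $h$ indices an *$h$-sample* if, for some $\beta$, its absolute residuals are strictly smaller than all the others.

Hössjer (1995) computed the LTS-estimate by sweeping the curves $|r_i(\beta)|$ and fitting least squares (LS) whenever the $h$-sample changes. For regression through the origin he remarked, without proof, that only about a fraction $1/n$ of the $O(n^2)$ crossings should call for a new fit. For nonlinear models his bound is $O(n^2)$ fits. Later algorithms for linear models are given by Mount et al. (2014).

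We study (1.1) under the following condition.

**(M)** The observations can be numbered so that $g(\beta,x_1)$ and all differences $g(\beta,x_{i+1})-g(\beta,x_i)$ are nondecreasing in $\beta$.

Examples are $\beta x$ for $x\ge0$, the functions $e^{\beta x}$ and $\log(1+\beta x)$ for $\beta,x\ge0$, and $\psi(\beta+x)$ for any nondecreasing $\psi$ that is convex or concave. No smoothness or algebraic structure is required.

Functions $f_1,\dots,f_n$ are called *approaching* if $f_j-f_i$ is nondecreasing for $i<j$. Their *$k$-set* at $\beta$ consists of the indices of the $k$ smallest values. It is defined when the $k$th and $(k+1)$th values differ.

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $f_1,\dots,f_n$ be approaching, and suppose that their $k$-sets are defined at $\beta_0<\dots<\beta_M$. If at least $m\ge1$ indices leave the $k$-set between any two consecutive values, then $M\le C_\varepsilon(n/m)^{1+\varepsilon}$. In particular, there are $O(n^{1+\varepsilon})$ different $k$-sets for each $k$.*

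**Theorem 2.** *Under* (M), *the number of $h$-samples is $O(n^{1+\varepsilon})$ for every $\varepsilon>0$, uniformly in the model, the data and $h$.*

**Theorem 3.** *There is a constant $C$ such that, for all large $n$, some model satisfying* (M) *and some data have at least $n^{1+2^{-C\log^*n}}$ $h$-samples with $h=\lceil n/2\rceil$. Here $\log^*$ is the iterated logarithm.*

For straight lines, counting $k$-sets is the problem of Lovász (1971) and Erdős et al. (1973). Dey (1998) proved the upper bound $O(n^{4/3})$, and Tóth (2001) the lower bound $ne^{\Omega(\sqrt{\log n})}$. A power saving was obtained by OpenAI (2026). Gu (2026) proved the bound $O(n^{1+\varepsilon})$ by means of a packing statement of the same type as Theorem 1, so **the straight-line case of Theorems 1 and 2 is not new**. We know Gu's work through the account of Cao, Qi and Wang (2027), and we do not use it.

Approaching curves form a much larger class than lines. They have $2^{\Theta(n^2)}$ combinatorial types, against $2^{\Theta(n\log n)}$ for lines (Felsner, Pilz and Schnider, 2022). The best earlier bound we know for them is $O(n^{4/3})$, valid for all pseudolines (Tamaki and Tokuyama, 2003). General pseudolines can have $n^{1+c}$ $k$-sets for a fixed $c>0$ (arXiv:2612.34200). Monotonicity of the differences therefore cannot be weakened to the condition that two curves cross at most once.

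Section 2 introduces the flux through a dual plot. In Section 3 we show that a certain random configuration of approaching curves cannot exist. That argument is in the spirit of the entropy method of Hochman (2014) and the projection theorem of Orponen (2024), but uses neither result. In Section 4 we extract such a configuration from any counterexample to Theorem 1. Section 5 treats the LTS algorithm, Section 6 the lower bound, and Section 7 some limitations.

## 2. Dual plots and flux

### 2.1. Systems

A *system* consists of nonzero numbers $f_i(t)$, $1\le i\le n$, $t=0,\dots,M$, such that $f_j-f_i$ is nondecreasing for $i<j$ and the number of negative $f_i(t)$ does not depend on $t$. The data of Theorem 1 give a system when we subtract, at each $\beta_t$, the midpoint of the $k$th and $(k+1)$th values. After adding $\eta i(t+1)$ for a suitable small $\eta>0$, we may assume that the differences increase strictly and that the values at each time are distinct.

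A *window* is an interval $W=[t,t']$ of times, and a *step* is a window of length one. A curve is *active* in $W$ if its sign is not constant there. It is a *riser* if it is negative at $t$ and positive at $t'$, and a *faller* in the opposite case. Two curves *cross* in $W$ if their order differs at $t$ and $t'$.

There are equally many risers and fallers, and every riser has a larger index than every faller. Define the *flux*

$$\varphi_W(i)=\#\{\text{risers}\ge i\}-\#\{\text{fallers}\ge i\},\qquad 1\le i\le n+1.$$

The following immediate properties are a form of Lovász's lemma. The flux is nonnegative and additive over consecutive windows. As a function of $i$ it starts at zero, increases by one after each faller, and then decreases by one after each riser. Its maximum is the number of risers, which therefore cannot decrease when $W$ is enlarged.

### 2.2. The critical exponent

Let $p$ be the infimum of all $q\ge1$ such that $M=O((n/m)^q)$ for all systems with at least $m$ risers in every step. Each such step contains at least $m^2$ crossings, and two curves cross only once, so $p\le2$. Theorem 1 says that $p=1$.

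For an interval $C=[i,j]$ of indices, put

$$s(C,W)=\#\{\text{curves of $C$ active in }W\}+\varphi_W(i)+\varphi_W(j+1).$$

**Proposition 1.** *Let $q>p$. If $W$ is divided into windows $W'$, then*
$$\sum_{W'}s(C,W')^q\le C_q\,s(C,W)^q .$$

**Proof.** Keep the curves of $C$ that are active in $W$. For each step $e=[t_0-1,t_0]$ in $W$, add $\varphi_e(j+1)$ copies of $\Lambda(t-t_0+\frac12)$ and $\varphi_e(i)$ copies of its negative, with $\Lambda$ large. This gives a system on $W$ with $s(C,W)$ curves, of which $s(C,W')$ are active in $W'$.

Fix $q_0\in(p,q)$. It now suffices to show that a system of $n$ curves has $O((n/a)^{q_0})$ non-overlapping windows with at least $a$ active curves each. Summation over dyadic $a$ then gives the proposition. For $a<7$ the claim is clear, since such a window has a riser.

Let $a\ge7$ and $u=\lfloor a/7\rfloor$, and let $k$ curves be negative. Consider a window with at least $a$ active curves and fewer than $u$ risers. Fewer than $2u$ curves are risers or fallers, and at most $4u$ have rank in $(k-u,k+u]$ at one of the two ends. Hence some active curve $\ell$ has rank above $k+u$ at both ends, or rank at most $k-u$ at both ends.

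In the first case $\ell$ is negative at some time in the window. More than $u$ of the $k+u$ initially lowest curves have passed it by then, and they remain above it. So at least $u$ indices leave the $(k+u)$-set. The second case is symmetric. Every window under consideration thus has $u$ risers in one of the three systems belonging to the ranks $k-u$, $k$ and $k+u$. Enlarge the windows until they are consecutive, and apply the definition of $p$. □

## 3. A configuration that cannot occur

Logarithms have base 2 and $H$ denotes Shannon entropy. For discrete random variables, $P(X\mid Y)$ is the conditional probability of the realized value. We often use that $E2^X\le C$ implies $EX_+\le C$ and $P(X>u)\le C2^{-u}$.

For $C=[i,j]$ with $i<j$, and a window $T$, let $d(C,T)>0$ be the increase of $f_j-f_i$ over $T$. It is additive in $T$, and it bounds the change over $T$ of the difference between any two curves of $C$. If $T$ starts at $t$, the *$(C,T)$-cell* of $\ell\in C$ is

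$$\lfloor f_\ell(t)/d(C,T)\rfloor .$$

Let a window $T_0$ be bisected repeatedly, and let $T_0\supset T_1\supset\dots\supset T_L$ be a random branch. Let $K=2^N$, fix indices $i_0<\dots<i_K$, and let $\ell_z\in[i_{z-1},i_z]$, $z=1,\dots,K$, be random indices. Their joint distribution with the branch is arbitrary.

For a dyadic block $S=\{z+1,\dots,z'\}$, write $d(S,T)=d([i_z,i_{z'}],T)$. Let $X(S,J)$ be the $([i_z,i_{z'}],T_J)$-cell of its first curve $\ell_S=\ell_{z+1}$, and put

$$V(S,J)=H(X(S,J)\mid T_J).$$

Below, $L$ and $J$ are multiples of an integer $b$.

**Proposition 2.** *Let $0<c<1$, $\theta=c/100$, $2^{-cb/2}\le\theta$ and $B\ge1$. If $N$ and $L$ are large enough in terms of $c,b,B$, the following conditions cannot all hold.*

*(C1) Any two of the curves $\ell_1,\dots,\ell_K$ cross in $T_L$.*

*(C2) For each $z$, and $J$ uniform on $\{0,b,\dots,L-b\}$, the inequality $P(T_{J+b}\mid T_J,\ell_z)\le2^{-cb/2}$ fails with probability at most $2\theta$.*

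*(C3) For each $z$, $V(\{z\},L)\le\theta L$.*

*(C4) For each $z$, the mean over $J\in\{0,b,\dots,L\}$ of $V(\{z\},J)-V(\{1,\dots,K\},J)$ is at most $BN$.*

**Proof.** Assume that they hold. We shall show that $V$ grows with $J$ too quickly for (C3).

By (C1), the curves of $S$ lie within $d(S,T_J)$ of each other at the start of $T_J$. Moreover, $T_L$ and $X(S,L)$ determine $X(S,J)$ up to $O(1)$ values. Hence

$$V(S,J)\le V(S',J)+O(1)\quad(S'\subset S),\qquad V(S,J)\le\theta L+L-J+O(1).\tag{3.1}$$

Let $b'$ be a large multiple of $b$, chosen before $N$ and $L$. Fix $J$ with $b'\le J\le L-b$, and a dyadic block $S$ with consecutive quarters $S_1,\dots,S_4$. In Steps 1–3 we condition on $T_J$ and write

$$\omega=T_{J+b},\qquad d=d(S,T_J),\qquad d^+=d(S,T_{J-b'}).$$

*Step 1: a conservation law.* Let $i$ be the fixed index separating $S_2$ from $S_3$, and put $Y_z=f_{\ell_z}-f_i$. Then $Y_z$ is nondecreasing for $z$ in the right half of $S$, and nonincreasing for $z$ in the left half. By (C1), the closed intervals spanned by the $Y_z$ during $T_L$ intersect pairwise. Let $y$ be their smallest common point, and $\nu$ its distribution.

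Let $(y',\omega')$ be a copy of $(y,\omega)$ that is conditionally independent given $\ell_z$. Given $\ell_z$ and $\omega$, let $p_z^-$ and $p_z^+$ be the probabilities that $\omega'<\omega$ and $\omega'>\omega$. Put $g_z=p_z^+-p_z^-$, which does not depend on $S$.

In the right half, $\omega<\omega'$ implies $y\le y'$. Therefore

$$F_z(u):=P(\omega<\omega',\ y\le u<y')=E[g_z1_{y\le u}].$$

In the left half, similarly, $F_z(u):=P(\omega<\omega',\ y'\le u<y)=-E[g_z1_{y\le u}]$.

Let $F$ be the mean of $F_z$ over $S$. Let $\Delta_S$ be half the difference between the means of $g_z$ over the right and left halves. Since $|y-y'|\le d$,

$$F(u)=E[\Delta_S1_{y\le u}],\qquad 0\le F(u)\le\nu([u-d,u+d]).\tag{3.2}$$

*Step 2: $F$ is large near $y$.* Put $\Gamma=(\omega,X(S_3,J+b))$ and $d'=d(S_3,\omega)\le d$. The value of $\Gamma$ confines $y$ to an interval $[u_0,u_0+2d']$.

For $z\in S_4$, the function $Y_z$ increases by at least $d'$ during $\omega$, and the closed interval that it spans contains $y$. That interval, with its right endpoint removed, thus contains one of the four points $u_0+jd'$, $-1\le j\le2$. For such a point $u$, an outcome with the same $\ell_z$ has $y\le u$ if it lies before $\omega$, and $y>u$ if it lies after $\omega$. Consequently

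$$\sum_{j=-1}^2F_z(u_0+jd')\ge E[p_z^-p_z^+\mid\Gamma]\,P(\Gamma).$$

Let $w$ be the mean of $E[p_z^-p_z^+\mid\Gamma]$ over $z\in S_4$. We obtain a point $u$ with

$$|u-y|\le3d,\qquad F(u)\ge wP(\Gamma)/16.\tag{3.3}$$

*Step 3: $\nu$ is spread out.* Put $\nu'(I)=E[|\Delta_S|1_{y\in I}]$. Call an outcome *good* if $w\ge\theta^2/2$ and $\nu'(I)\le2^{-b'}\nu(I)$ for all intervals $I$ containing $y$.

Take $I=[y-3d^+,y+3d^+]$. We always have $\nu(I)\ge P(\Gamma)$. For a good outcome put $\kappa=\theta^2P(\Gamma)/64$, and distinguish two cases.

- If $\nu'(I)\ge\kappa$, then $\nu(I)\ge2^{b'}\kappa$.
- Otherwise (3.2) and (3.3) give $F\ge\kappa$ throughout $I$. Every closed subinterval of length $2d$ then has mass at least $\kappa$, so $\nu(I)\ge\kappa d^+/d$.

Thus, with a constant depending only on $\theta$,

$$-\log\nu(I)\le-\log P(\Gamma)-1_{\rm good}\min\{b',\log(d^+/d)\}+O(1).\tag{3.4}$$

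*Step 4: an entropy inequality.* Take expectations in (3.4), now also over $T_J$.

Given $T_J$, the outcomes counted by $\nu(I)$ have $X(S,J-b')$ within a bounded distance of its realized value. By Jensen's inequality, the left side has mean at least $H(X(S,J-b')\mid T_J)-O(1)$. Since this cell is a function of $(\ell_S,T_{J-b'})$,

$$H(X(S,J-b')\mid T_J)\ge V(S,J-b')-H(T_J\mid T_{J-b'})+H(T_J\mid T_{J-b'},\ell_S).$$

The first term on the right of (3.4) has mean at most $b+V(S_3,J+b)$.

Finally, put $\tau=-\log P(T_J\mid T_{J-b'})$. Then $E2^{\tau-b'}\le1$, and additivity of $d(S,\cdot)$ gives $E[2^\tau d/d^+]\le1$. The minimum in (3.4) therefore has mean at least $H(T_J\mid T_{J-b'})-O(1)$. Altogether,

$$V(S_3,J+b)-V(S,J-b')\ge H(T_J\mid T_{J-b'},\ell_S)-b'P(\text{not good})-b-O(1).\tag{3.5}$$

*Step 5: averaging.* Choose $J$ uniformly. Choose the size of $S$ uniformly from $4,8,\dots,K$, and then $S$ uniformly among the dyadic blocks of that size.

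The numbers $\Delta_S$ are the Haar coefficients of the sequence $g_1,\dots,g_K$, which is bounded by one. Hence $E\Delta_S^2\le1/(N-1)$. By the maximal inequality on the line, the condition on $\nu'$ fails with probability at most $2^{b'+1}E|\Delta_S|$. This is at most $\theta$ for large $N$.

The probability that $p_z^-<\theta$ while $P(\omega\mid T_J,\ell_z)\le\theta$ is at most $2\theta$, and likewise for $p_z^+$. By (C2), $P(p_z^-p_z^+<\theta^2)\le7\theta$ for large $L$. Markov's inequality gives $P(w<\theta^2/2)\le14\theta$. Also by (C2), the entropy on the right of (3.5) has mean at least $0.45cb'$. The right side of (3.5) thus has mean at least

$$0.45cb'-15\theta b'-b-O(1).$$

Write the left side as

$$[V(S_3,J+b)-V(S,J+b)]+[V(S,J+b)-V(S,J-b')].$$

By (3.1), the first bracket is at most $\sum_{j=1}^4[V(S_j,J+b)-V(S,J+b)]+O(1)$. The mean of this expression telescopes over the block sizes, and is $O(B)$ by (C4). The second bracket telescopes over $J$. By (3.1) its mean is at most $3\theta b'$ for large $L$.

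We conclude that $0.27cb'\le b+O(B)$, which is false when $b'$ is large. □

## 4. Proof of Theorem 1

Suppose that $p>1$. We construct a configuration satisfying (C1)–(C4).

### 4.1. Constants

The following constants depend only on $p$:

$$c=\tfrac14(1-1/p),\quad\theta=c/100,\quad A_1=\lceil8/c^2\rceil,\quad A_2=3A_1+4,\quad A=\lceil4(A_2+1)/c\rceil,$$

$$A_3=A+A_2+5,\quad R=\lceil2A_3/\theta\rceil,\quad k=R+A,\quad R'=k+A_1+1,$$

$$\alpha=1/(4k+4),\qquad B=1000R/\alpha^2 .$$

Choose $\eta>0$ sufficiently small and an integer $\sigma$ sufficiently large in terms of $p$. Put $q=p+\eta$.

Next define lengths $b_0,\dots,b_\sigma$, starting from $b_0$ with $2^{-cb_0/2}\le\theta$. Given $b=b_j$, choose a large integer $r$ such that $N=\lfloor\alpha r/4\rfloor$ is large enough for Proposition 2. Then choose a multiple $\lambda$ of $b$, sufficiently large in terms of all previous choices, and set $b_{j+1}=R'\lambda$.

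By the definition of $p$, there is a system with $2^G$ steps, each having at least $m$ risers, such that

$$\log(4n/m)\le G/(p-\eta).\tag{4.1}$$

We may take $G$ to be a large multiple of $b_\sigma$.

Choose a step uniformly at random, and choose $\ell$ uniformly among its $\lceil m/2\rceil$ risers of smallest index. The flux of the step at $\ell$ is at least $m/2$. Let $T_j$ be the dyadic window of depth $j$ containing the step.

### 4.2. A regular stretch of scales

Put $v_j=-\log P(T_j\mid T_{j-1},\ell)$. Then $Ev_j^2\le3$, and by (4.1)

$$\sum_jEv_j=H(T_G\mid\ell)\ge G-\log(2n/m)\ge3cG.$$

Let $v^{(b)}$ be the average of the $v_j$ over the aligned block of $b$ depths that contains a uniformly random depth. The second moments of $v^{(b_0)},\dots,v^{(b_\sigma)}$ decrease. By orthogonality, two consecutive lengths $b$ and $R'\lambda$ satisfy

$$E\big(v^{(b)}-v^{(R'\lambda)}\big)^2\le3/\sigma.\tag{4.2}$$

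We fix these values of $b$, $r$ and $\lambda$. By the Cauchy–Schwarz inequality,

$$P(v^{(R'\lambda)}\ge2c)\ge c^2/3.\tag{4.3}$$

We now organize the curves in a tree. A *node* of generation $j$ is a triple $(C,W,\rho)$, where $C$ is an interval of indices and $W$ is a dyadic window of depth $j\lambda$. The root is $([1,n],T_0,n)$.

To define the children of a node, take a subwindow $W'$ that is $\lambda$ levels deeper, and put $s'=s(C,W')$. For each power of two $\rho'$, the set

$$\{i\in C:\rho'\le\varphi_{W'}(i)<2\rho'\}$$

consists of at most two intervals, and it is empty unless $\rho'\le s'$. Cut it into at most $3s'/\rho'$ intervals $C'$, each with at most $\rho'$ curves active in $W'$. The triples $(C',W',\rho')$ are the children. Every node satisfies $s(C,W)\le5\rho$.

The random outcome determines nested nodes $\mathcal N_j=(C_j,T_{j\lambda},\rho_j)$ with $\ell\in C_j$. Put

$$\tau_j=-\log P(T_{j\lambda}\mid\mathcal N_{j-1}),\qquad\pi_j=-\log P(\mathcal N_j\mid\mathcal N_{j-1},T_{j\lambda}),$$

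$$\delta_j=\log(\rho_{j-1}/\rho_j)\ge0,\qquad\gamma_j=\log\big(s(C_{j-1},T_{j\lambda})/\rho_j\big)\ge0.$$

Let $q'=(1+p)/2$. Proposition 1 and the bound on the number of children give, respectively,

$$E2^{\tau_j-q(\delta_j-\gamma_j)}=O(1),\qquad E2^{\pi_j-q'\gamma_j}=O(1),\tag{4.4}$$

with constants independent of $\lambda$. Since $\sum E(\tau_j+\pi_j)\ge G$ and $\sum\delta_j\le\log(4n/m)$, we obtain from (4.1)

$$\sum_jE\Big\{[q(\delta_j-\gamma_j)-\tau_j]+[q'\gamma_j-\pi_j]+(q-q')\gamma_j\Big\}\le2\eta G.$$

By (4.4), the negative parts of the two brackets have bounded mean. Their positive parts, and $\gamma_j$, therefore have mean $O(\eta\lambda)+O(1)$ on average over $j$. The first implied constant depends only on $p$. The same bound follows for $\pi_j+(p\delta_j-\tau_j)_+$.

Take a random aligned stretch of $R'$ generations, and consider these conditions within it.

(a) In all but $\theta\lambda/b$ of its blocks of $b$ depths, $P(T_{J+b}\mid T_J,\ell)\le2^{-cb}$.

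(b) $\sum_j[\pi_j+(p\delta_j-\tau_j)_+]\le\lambda$.

(c) $c\lambda/4\le\tau_j\le2\lambda$ for every $j$.

By (4.2) and (4.3), (a) has probability at least $c^2/4$ when $\sigma$ is large. Condition (b) fails with probability at most $c^2/12$ when $\eta$ is small and $\lambda$ is large. Condition (a) implies

$$P(T_{j\lambda}\mid T_{(j-1)\lambda},\ell)\le2^{-c\lambda/2}\tag{4.5}$$

for every generation of the stretch. Moreover,

$$E2^{\tau_j}\le2^\lambda,\qquad E\big[2^{-\tau_j}/P(T_{j\lambda}\mid T_{(j-1)\lambda},\ell)\big]\le1 .$$

So the probability that (a) holds and (c) fails is exponentially small in $\lambda$. We call such probabilities *negligible*.

We can thus fix a stretch, and a node at its top, so that (a)–(c) have conditional probability at least $c^2/12$. From now on $P$ is conditioned on this node, and depths and generations are counted from it. The conditional probabilities used above are unchanged. Note that (b) and (c) imply $\delta_j\le3\lambda$.

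### 4.3. Many crossings

Put $L=R\lambda$, and consider the four windows

$$T_L\ \supset\ W=T_{k\lambda}\ \supset\ W'=T_{(k+A_1)\lambda}\ \supset\ W''=T_{R'\lambda}.$$

Write $\mathcal N=\mathcal N_k=(C,W,\rho)$ and $\rho''=\rho_{R'}$.

Represent $\ell$ as a nondecreasing function of a uniform variable $U$ on $[0,1)$, with $U$ conditionally independent of the step given $\ell$. Let $Z_i$ be the dyadic interval of length $2^{-i}$ containing $U$. For an interval $Z$, let $[Z]$ be the smallest interval of indices containing all values that $\ell$ takes on $Z$.

**Proposition 3.** *There are an integer $i^*\le(2k+2)\lambda$ and an event $\mathcal E$ of probability $\Omega(\lambda^{-2})$ on which* (a) *and the following statements hold, with $Z=Z_{i^*}$.*

*(E1) $P(Z\mid\mathcal N)\le2^{-\lambda}$, and $[Z]$ has more than one element.*

*(E2) If $i\le\min[Z]$ and $j\ge\max[Z]$ are both active in $W$, then they cross in $T_L$.*

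*(E3) For each value of $T_L$, the triple consisting of $W$, $Z$ and the $([Z],W)$-cell of $\ell$ takes at most $2^{A_3\lambda}$ values on $\mathcal E$.*

**Proof.** We start from the event (a)–(c).

*Step 1: the choice of $Z$.* Let $i^*$ be the first $i$ with $P(Z_i\mid\mathcal N)\le2^{-\lambda}$. Since $P(\mathcal N)\ge2^{-(2k+1)\lambda}$, we have $i^*\le(2k+2)\lambda$.

For a given node, the intervals $Z$ obtained in this way are disjoint, and there are at most $2^{\lambda+1}$ of each length. At most two of those that occur fail to satisfy $[Z]\subset C$. After discarding a negligible event, we may therefore assume

$$P(Z\mid\mathcal N)\ge2^{-3\lambda},\qquad[Z]\subset C.\tag{4.6}$$

*Step 2: little flux passes the ends of $[Z]$.* Call $W'$ *bad* if $\varphi_{W'}$ is at least $\rho''/2$ at $\min[Z]$ or at $\max[Z]+1$. The flux of $W$ at these indices is at most $2\rho$. So for given $\mathcal N$, $Z$ and $\rho''$ there are at most $8\rho/\rho''$ bad windows.

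Put $\tau=\tau_{k+1}+\dots+\tau_{k+A_1}$. By (b) and (c),

$$\log(\rho/\rho'')\le(\tau+\lambda)/p+3\lambda\le\tau-4c\tau+4\lambda\le\tau-4\lambda.$$

Given $\mathcal N$, the probability of reaching a specified $W'$ with $\tau\ge u$ is at most $2^{-u}$. Indeed, the products $\prod2^{-\pi_j}$ sum to at most one over the paths of nodes leading to that window. We sum over the bad windows, the at most $2^{3\lambda}$ intervals $Z$, and the $O(\lambda)$ values of $\rho''$. This shows that $W'$ is bad with probability $O(\lambda2^{-\lambda})$, and we discard these outcomes.

Given $\ell$ and $W'$, we also discard the first and the last possible value of $W''$. This is negligible by (4.5).

*Step 3: crossings in $W$.* The curve $\ell$ is now active within $W'$ both before and after $W''$. So there is a window $I$ with $W''\subset I\subset W'$ in which $\ell$ is a faller. The number of risers of $I$ in $[Z]$ is at least

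$$\varphi_I(\ell)-\varphi_I(\max[Z]+1)\ge\rho''/2\ge\rho\,2^{-A_2\lambda}.$$

All of them cross $\ell$ from below. By choosing $I$ so that $\ell$ is a riser, we likewise obtain at least $\rho2^{-A_2\lambda}$ curves of $[Z]$ that cross $\ell$ from above. All these curves are active in $W$.

At the start of $W$ they lie within $d([Z],W)$ of $\ell$. Since $C$ has at most $\rho$ active curves, the cell of $\ell$ has at most $3\cdot2^{A_2\lambda}$ values for given $\mathcal N$ and $Z$. There are $2^{A\lambda}$ windows $W$ in $T_L$. Each has at most $2^\lambda$ nodes satisfying (b), and each node has at most $2^{3\lambda}$ intervals satisfying (4.6). This proves (E1) and (E3).

*Step 4: crossings before and after $W$.* Fix the most probable value of the pair $(i^*,\rho)$. The remaining event has probability $\Omega(\lambda^{-2})$.

For given $U$ and $T_L$, list the windows $W$ that occur in this event, and discard the first and last $2^{(A_2+1)\lambda}$ of them. By (4.5), each has conditional probability at most $2^{-cA\lambda/2}\le2^{-2(A_2+1)\lambda}$, so the loss is negligible. What remains is $\mathcal E$.

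A curve crosses $\ell$ only once. On $\mathcal E$, therefore, more than $\rho$ curves of $[Z]$ cross $\ell$ from below after $W$ and within $T_L$. One of them, say $a$, is inactive in $W$. It lies below $\ell$ during $W$, and $\ell$ is negative at some time in $W$, so $a$ is negative throughout $W$. An active curve $j\ge\max[Z]$ is positive at some time in $W$. It is then above $a$, and remains so. Hence $j$ is above $\ell$ at the end of $T_L$.

Using a curve that crosses from above, we find in the same way that $i$ is below $\ell$ at the end of $T_L$. The crossings before $W$ give the opposite order at the start of $T_L$. This proves (E2). □

### 4.4. Selecting the $K$ curves

Let $Q=P(\cdot\mid\mathcal E)$. By (E1),

$$H_Q(Z_{i^*}\mid W)\ge H_Q(Z_{i^*}\mid\mathcal N)\ge\lambda-O(\log\lambda).\tag{4.7}$$

In particular $i^*\ge\lambda/2$.

For $i\le i^*$ and $J\le L$, let $X_{i,J}$ consist of $Z_i$ and the $([Z_i],T_J)$-cell of $\ell$. The triple in (E3) determines $X_{i,J}$ up to $O(1)$ values, so $H_Q(X_{i,J}\mid T_J)\le2L$. Given $T_J$, the value of $X_{i+r,J}$ determines $X_{i,J}$ up to two values.

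Choose $i$ uniformly among the multiples of $r$ in $[0,i^*-r]$. Put

$$\xi=-\log Q(Z_{i+r}\mid Z_i,W),\qquad\zeta=\operatorname*{mean}_{J\in\{0,b,\dots,L\}}\big[-\log Q(X_{i+r,J}\mid X_{i,J},T_J)\big].$$

The chain rule and (4.7) give $E_Q\xi\ge\alpha r$ and $E_Q\zeta\le9Rr$. Also $E_Q(\xi-r)_+\le1$. Hence, for some fixed $i$, the event

$$\mathcal E'=\{\xi\ge\alpha r/2,\ \zeta\le108Rr/\alpha\}$$

has $Q$-probability at least $\alpha/4$.

Let $K=2^N$. Call $(Z_i,W)$ *rich* if there are $2K$ subintervals $Z_{i+r}$ with

$$Q(\mathcal E',Z_{i+r}\mid Z_i,W)\ge2^{-2r}.$$

For a pair that is not rich, $Q(\mathcal E'\mid Z_i,W)\le2K2^{-\alpha r/2}+2^{-r}\le\alpha/8$. Rich pairs therefore have probability at least $\alpha/8$.

Each $Z_i$ has at most $2^{2^r}$ lists of subintervals. We can thus fix $Z_i$, an increasing list $Z^1,\dots,Z^{2K}$ of its subintervals, and a set $\mathcal W$ of windows for which this list witnesses richness, such that

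$$P(\mathcal E,\ W\in\mathcal W\mid Z_i)=\Omega_r(\lambda^{-2}).$$

Draw $W$ from $Q(\cdot\mid Z_i,W\in\mathcal W)$. For each $z=1,\dots,K$, draw an outcome from $Q(\cdot\mid\mathcal E',W,U\in Z^{2z})$, and let $\ell_z$ be its curve. Denote the resulting law by $P'$. Put $i_{z-1}=\min[Z^{2z}]$ and $i_K=\max[Z^{2K}]$. We verify the conditions of Proposition 2 for $P'$.

(C1) Between two selected intervals lies an odd-numbered interval of the list. It contains an outcome of $\mathcal E$ with the same $W$. All the $\ell_z$ are active in $W$, so (E2) applies.

(C2) Each of the $K$ outcomes has density $O_r(\lambda^2)$ with respect to $P(\cdot\mid Z_i)$. By the chain rule, the mean relative entropies of $P'(T_{J+b}\mid T_J,\ell_z)$ with respect to $P(T_{J+b}\mid T_J,\ell)$ sum to $O_r(\log\lambda)$. Since $u\ln u-u+1\ge u/6$ for $u\ge2$, the expected number of blocks where the ratio of these probabilities exceeds 2 is also $O_r(\log\lambda)$. Together with (a), this gives (C2) for large $\lambda$.

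(C3) By (E3), $V(\{z\},L)\le A_3\lambda+O(1)\le\theta L$.

(C4) Given $T_J$, the cell $X(\{1,\dots,K\},J)$ determines the value of $X_{i,J}$ for $\ell_z$ up to $O(1)$ values, by (C1). Likewise $X_{i+r,J}$ determines $X(\{z\},J)$ up to $O(1)$ values. Entropy is at most cross-entropy, so the mean in (C4) is at most $108Rr/\alpha+O(1)\le BN$.

This contradicts Proposition 2. Hence $p=1$. □

## 5. Exact computation of the LTS-estimate

**Proof of Theorem 2.** Under (M), the $2n$ functions

$$r_n,\dots,r_1,-r_1,\dots,-r_n$$

are approaching. If the $h$-sample at $\beta$ is defined, so is their $(n+h)$-set. The $h$-sample consists of those $i$ for which both $r_i$ and $-r_i$ belong to that set. Theorem 1 with $m=1$ therefore bounds the number of times the $h$-sample changes. □

For the algorithm, assume in addition that the functions in (M) increase strictly and that the crossings of the curves $|r_i|$ occur at distinct values of $\beta$. Assume also that residuals and crossings can be computed in constant time, and that LS-estimates exist and can be computed.

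**Exact LTS algorithm:**

1. Store the initial $h$-sample and its complement in two kinetic tournament trees (Basch, Guibas and Hershberger, 1999). These maintain the largest $|r_i|$ inside the sample and the smallest outside it.
2. Increase $\beta$. Whenever these two curves cross, exchange them.
3. Compute the LS-estimate of each $h$-sample encountered. Return one with the smallest residual sum of squares.

The LTS objective is the pointwise minimum of the residual sums of squares of the $h$-samples, so the output is exact.

By the proof above there are $N=O(n^{1+\varepsilon})$ insertions. The winner at a tree node traces the envelope of the curve pieces stored below that node, and two pieces cross at most twice. The Davenport–Schinzel bounds (Sharir and Agarwal, 1995) give $O(N\log N)$ changes on each level of a tree, at a cost of $O(\log n)$ each.

After adjusting $\varepsilon$, the algorithm uses $O(n^{1+\varepsilon})$ LS fits and $O(n^{1+\varepsilon})$ further operations. If a nonlinear fit costs $O(n)$ operations, as in Hössjer (1995, Section 6), the total is $O(n^{2+\varepsilon})$ in place of $O(n^3)$.

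## 6. A lower bound

As in Tóth (2001), we replace curves by bundles. The additional feature here is that the curves introduced at later stages are reused at many crossings.

**Proposition 4.** *Suppose that a system of $n_0\ge4$ curves has $En_0$ steps containing a riser. For every $D\le n_0$ there is a system of $n$ curves, $n_0^D\le n\le n_0^{10D}$, with at least $(E/32)^Dn$ such steps.*

**Proof.** Interpolate linearly and perturb, so that the $k$-set changes by single exchanges. Colour the curves *thin* or *plain* at random. For some colouring there are $M_1\ge En_0/4$ exchanges $e=1,\dots,M_1$ between a thin curve $a(e)$ and a plain curve $b(e)>a(e)$.

Let $\xi_a(e)$ be the height of curve $a$ above the crossing point of exchange $e$. It vanishes exactly for $a(e)$ and $b(e)$, and is negative for $k-1$ curves. For $a<a'$, the difference $\xi_{a'}(e)-\xi_a(e)$ increases strictly with $e$.

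Put $Q=n_0^4$, $n_D=4Q^2$ and $n_I=4Q^2n_0n_{I+1}$ for $1\le I<D$.

*Curves and times.* A new curve is a word beginning with a letter $a_1\in[1,n_0]$.

- A thin letter $a_I$ is followed by two integers $c_{2I},c_{2I+1}\in(-Q,Q]$ and, if $I<D$, by a letter $a_{I+1}$.
- A plain letter $a_I$ is followed by a number $v\in[1,n_I]$, which ends the word.

Every letter at stage $I$ has $n_I$ continuations, and there are $n=(4Q^2n_0)^D$ words.

The times are the sequences $(e_1,u_2,u_3,\dots,e_D,u_{2D},u_{2D+1})$ with $e_I\in[1,M_1]$ and $u_\nu\in[1,Q]$. We identify a time with its lexicographic rank $t$.

Missing letters are read as zero. For $j=\lfloor\nu/2\rfloor$ and a small $\eta>0$, put

$$s_\nu=\sum_{J<I,\ I+J=\nu}a_Ie_J,\qquad w_\nu=c_\nu-u_\nu+s_\nu,\qquad\mu_\nu=\eta^{6\nu}-\sum_{I>j}a_I\eta^{6(I+j)+1+\nu-2j}.$$

Then $0\le s_\nu<Q$ and $\mu_\nu=\eta^{6\nu}(1+O(\eta))$. The value of a word at time $t$ is

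$$\sum_\nu w_\nu\mu_\nu+\sum_I\Big[\xi_{a_I}(e_I)\eta^{12I-3}+\operatorname{sgn}(a_I-a(e_I))N_I(t)\eta^{12I-2}+(a_I-a(e_I))\,t\,\eta^{12I-1}\Big]+\gamma.\tag{6.1}$$

The sums run over the symbols present in the word. We take $\gamma=-(v-\frac12)\eta^{12I-2}$ if the word ends with a plain $a_I$ and the number $v$, and $\gamma=\eta^{12D+9}$ otherwise. The integers $N_I(t)$ are defined next. For small $\eta$, the sign of (6.1) is that of its nonzero term of lowest order.

*The number of negative curves.* A word is *live at stage $I$* if $a_J=a(e_J)$ and $w_{2J}=w_{2J+1}=0$ for all $J<I$. Each letter $a_I$ with a continuation belongs to exactly one live word.

Let $N_I(t)$ be the number of negative words that are live at stage $I$ and have $a_I=a(e_I)$. Their signs involve only $N_{I+1},\dots,N_D$, so this is a definition by downward induction.

A live word with $a_I=b(e_I)$ is negative exactly when $v>N_I(t)$. Any other letter different from $a(e_I)$ gives the sign of $\xi_{a_I}(e_I)$. So exactly $kn_I$ live words at stage $I$ are negative. Taking $I=1$ shows that the total is constant.

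It also follows that $N_I(t)$ is a constant plus the number of live words with $a_I=a(e_I)$ for which $(w_{2I},w_{2I+1})$ is lexicographically negative. When the time symbols up to $e_I$ are fixed, $N_I$ therefore depends only on $(u_{2I},u_{2I+1})$, and it increases strictly with this pair.

*Monotonicity.* Order the words lexicographically by their letters. Words with the same letters have constant difference. Suppose that two words first differ in the letters $a_I<a_I'$, and compare their difference at two times $t<t'$. By (6.1), the leading term of its increment is determined by the first symbol in which $t$ and $t'$ differ:

- For $e_J$ with $J<I$, it is $(a_I'-a_I)(e_J'-e_J)\eta^{6(I+J)}$.
- For $u_\nu$ with $j<I$, it is $(a_I'-a_I)(u_\nu'-u_\nu)\eta^{6(I+j)+1+\nu-2j}$.
- For $e_I$, it is the increment of $\xi_{a_I'}-\xi_{a_I}$ times $\eta^{12I-3}$.
- For a later symbol, all terms of order below $12I-2$ cancel. The coefficient of $\eta^{12I-2}$ is nonnegative, and that of $\eta^{12I-1}$ is positive.

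The increment is positive in every case, so we have a system.

At least half of the $(M_1Q^2)^D$ times are followed by a step in which only $u_{2D+1}$ changes. Such a step increases $N_D$, and hence contains a riser. Their number is at least $\frac12(E/16)^Dn$. □

**Proof of Theorem 3.** The $\Omega(n\log n)$ construction of Erdős et al. (1973) provides a system with $E\ge2^{10}$. For such $E$ we have $E/32\ge\sqrt E$.

Apply Proposition 4 repeatedly, with $D$ equal to the current number of curves. This gives systems of sizes $m_j$, with $2^{m_j}\le m_{j+1}\le m_j^{10m_j}$, whose ratios satisfy $E_j\ge m_j^{\gamma_j}$. Here $\gamma_j=\gamma_020^{-j}$ and $\gamma_0>0$.

Let $n'=\lfloor n/2\rfloor$, and choose $j\le\log^*n$ with $m_j^{20}\le n'<m_{j+1}^{20}$. Apply Proposition 4 to the $j$th system with

$$D=\min\Big\{m_j,\Big\lfloor\frac{\log n'}{10\log m_j}\Big\rfloor\Big\}\ge\frac{\log n'}{200\log m_j}.$$

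We obtain at most $n'$ curves, with ratio at least $(n')^{\gamma_j/400}$. Replace every curve by the same number of close parallel copies, so that there are between $n'/2$ and $n'$ curves. After interpolation and perturbation, there are at least $\frac12(n')^{1+\gamma_j/400}$ different $k$-sets.

Add distant parallel curves to obtain $n$ curves $f_i$ and $k=\lceil n/2\rceil$. Set $g(\beta,x_i)=f_i(\beta)+\Lambda\beta$ with $\Lambda$ large, and let all $y_i$ equal a number below all these functions. Then (M) holds, and the $k$-sets are the $h$-samples. □

## 7. Concluding remarks

The proof of Theorem 1 is by contradiction and gives no explicit value of $C_\varepsilon$. Theorem 3 shows that this constant must grow at least like a tower of height proportional to $\log(1/\varepsilon)$. The bounds describe the worst case and say little about running times at practical sample sizes.

The results concern one parameter and no intercept, and they require (M). They do not cover, for instance, the logistic curve $\psi(\beta+x)$ over ranges that include its inflection point, since the differences are then not monotone.

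## References

Basch, J., L.J. Guibas and J. Hershberger, Data structures for mobile data, *J. Algorithms* **31** (1999) 1–28.

Cao, Y., H. Qi and H. Wang, An $O(nk^{3/2-\varepsilon})$ bound for $k$-sets in three dimensions, arXiv:2612.48367 (2027).

Dey, T.K., Improved bounds for planar $k$-sets and related problems, *Discrete Comput. Geom.* **19** (1998) 373–382.

Erdős, P., L. Lovász, A. Simmons and E.G. Straus, Dissection graphs of planar point sets, in: *A survey of combinatorial theory* (North-Holland, Amsterdam, 1973) 139–149.

Felsner, S., A. Pilz and P. Schnider, Arrangements of approaching pseudo-lines, *Discrete Comput. Geom.* **67** (2022) 380–402.

Gu, preprint (2026), Theorems 1.3 and 1.4, as cited in Cao, Qi and Wang (2027, Section 1.1).

Hochman, M., On self-similar sets with overlaps and inverse theorems for entropy, *Ann. of Math.* **180** (2014) 773–822.

Hössjer, O., Exact computation of the least trimmed squares estimate in simple linear regression, *Comput. Statist. Data Anal.* **19** (1995) 265–282.

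Lovász, L., On the number of halving lines, *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.* **14** (1971) 107–108.

Mount, D.M., N.S. Netanyahu, C.D. Piatko, R. Silverman and A.Y. Wu, On the least trimmed squares estimator, *Algorithmica* **69** (2014) 148–183.

OpenAI, A power saving for planar halving lines, preprint, github.com/openai/math (2026).

Orponen, T., On the projections of Ahlfors regular sets in the plane, preprint (2024).

*A polynomial lower bound for halving pseudolines*, arXiv:2612.34200 (2026).

Rousseeuw, P.J., Multivariate estimation with high breakdown point, in: *Mathematical statistics and applications, Vol. B* (Reidel, Dordrecht, 1985) 283–297.

Sharir, M. and P.K. Agarwal, *Davenport–Schinzel sequences and their geometric applications* (Cambridge University Press, 1995).

Tamaki, H. and T. Tokuyama, A characterization of planar graphs by pseudo-line arrangements, *Algorithmica* **35** (2003) 269–285.

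Tóth, G., Point sets with many $k$-sets, *Discrete Comput. Geom.* **26** (2001) 187–194.
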